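\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\km}{k\mbox{-}\min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{Sharp estimates for order statistics in terms of quantiles under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider non-negative random variables $X_1,\ldots,X_n$ with distribution functions $F_i$ whose odds $F_i(t)/(1-F_i(t))$ at least double when $t$ is multiplied by $K$. Let $q$ be a quantile of order $(k-1/2)/n$ of $\frac1n\sum_i F_i$. For independent variables, Litvak and Tikhomirov placed the median of the $k$-th smallest order statistic in $[K^{-10}q,K^{13}q]$. We show that the optimal interval is $[q/K,Kq]$, and that pairwise independence suffices. This follows from a tail bound valid under a variance condition which also allows positive dependence. For independent variables we find the exact worst-case tails for all $n$ and $k$. We also characterize the families of copulas for which the tails of the ratio of the order statistic to $q$ decay uniformly over $k$ and over all such marginals.
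\end{abstract}

\section{Introduction}

In this note we determine how far an order statistic can be from the corresponding quantile of the averaged distribution, under a growth condition on the marginals, and how much independence is needed to keep the two close. Background on order statistics can be found in \cite{DN}. Coordinates with different distributions, and dependent coordinates, arise in the study of normed spaces and in the Mallat--Zeitouni problem, see \cite{GLSW1,GLSW2,LT1}.

Let $X_1,\ldots,X_n$ be non-negative random variables with cumulative distribution functions (cdf's) $F_1,\ldots,F_n$, and let $F=\frac1n\sum_{i=1}^nF_i$. For $1\le k\le n$ we write
$$
 M_k=\km_{1\le i\le n}X_i \qquad\mbox{and}\qquad q=q_F\Big(\frac{k-1/2}{n}\Big)
$$
for the $k$-th smallest of the variables and for a quantile of $F$ of order $(k-1/2)/n$. Following Litvak and Tikhomirov \cite{LT2}, we assume that for some $K>1$
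\begin{equation}\label{odds}
 \frac{F_i(Kt)}{1-F_i(Kt)}\ge \frac{2F_i(t)}{1-F_i(t)}\qquad\mbox{for all } t>0,\ i\le n.
\end{equation}
They proved that if the $X_i$ are independent, then for $t>K^5$
$$
 \PP\{M_k<q/t\}\le 4t^{-1/(4\ln K)},\qquad \PP\{M_k>tq\}\le 4t^{-1/(6\ln K)},
$$
and that $K^{-10}q\le\Med(M_k)\le K^{13}q$.

We replace independence by the following condition, with a parameter $D\ge1$:
\begin{equation}\label{dep}
 \Var\Big(\sum_{i=1}^n a_i\chi_{\{X_i\le t\}}\Big)\le D\sum_{i=1}^n a_i^2\Var\big(\chi_{\{X_i\le t\}}\big)
 \quad\mbox{for all } t\in\R,\ a_i\ge0.
\end{equation}
Pairwise independent variables satisfy it with $D=1$; Section~\ref{prelim} contains more examples.

\medskip

Our first result, Theorem~\ref{thA}, says that under \eqref{odds} and \eqref{dep}, for every integer $\ell\ge1$,
$$
 \max\big(\PP\{M_k<K^{-\ell}q\},\,\PP\{M_k>K^{\ell}q\}\big)<\frac{D}{D+2^{\ell-1}} .
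$$
For integer $D$ this is the best bound that does not depend on $n$ and $k$. For $D=1$ it replaces both exponents $1/(4\ln K)$ and $1/(6\ln K)$ by the optimal exponent $\ln2/\ln K$, and it gives
$$
 K^{-1}\,q_F\Big(\frac{k-1/2}{n}\Big)\le\Med\Big(\km_{1\le i\le n}X_i\Big)\le K\,q_F\Big(\frac{k-1/2}{n}\Big).
$$
Neither factor can be improved, even for independent variables.

Two further results treat full independence and arbitrary dependence. Theorem~\ref{thB} gives the exact maxima of $\PP\{M_k>tq\}$ and $\PP\{M_k<q/t\}$ over independent variables satisfying \eqref{odds}, for all $n$, $k$, $K$ and $t\ge1$. For absolute values of independent log-concave variables, its proof shows that the median is within a factor $4\ln2-1<1.78$ of $q$; here \cite{LT2} gives the factors $3^{-10}$ and $3^{13}$. Theorem~\ref{thC} fixes an arbitrary copula and estimates from both sides the worst tails over all $k$ and all marginals satisfying \eqref{odds}. These tails are governed by the minimum and the maximum alone. This yields a necessary and sufficient condition on the dependence for their uniform decay.

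The theorem of \cite{LT2} was preceded by estimates of Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} for expectations in the independent case, which are exact up to a factor logarithmic in $k$. For dependent variables, lower bounds in terms of quantiles of truncations were proved in \cite{LT1}. Lata{\l}a and Strzelecka \cite{LS} compared order statistics of the moduli of the coordinates with the same quantile $q$, up to universal constants, for centered log-concave vectors with uncorrelated coordinates; for unconditional vectors they obtained matching bounds on the expectation for all $k$. Their hypotheses are of a different kind from ours, which involve no convexity. Xia \cite{X} derived deviation bounds for percentiles of independent variables from Hoeffding's exponential inequality.

We also mention the classical work on sums of independent Bernoulli variables \cite{H,AS,JS}, and its application to order statistics in \cite{S}. For independent variables with continuous, strictly increasing cdf's, the median theorem of Jogdeo and Samuels \cite{JS} places $\Med(M_k)$ between the quantiles of $F$ of orders $(k-1)/n$ and $k/n$. Under \eqref{odds} the ratio of these two quantiles can be arbitrarily large. Tail bounds for sums of pairwise independent Bernoulli variables are studied in \cite{RN} and in the papers cited there.

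\section{Notation and preliminaries}\label{prelim}

The indicator of an event $\mathcal E$ is $\chi_{\mathcal E}$, and $\Bin(m,p)$ is a binomial random variable. We set $1/0=\infty$. A quantile of order $r\in(0,1)$ of a cdf $G$ is any number $x$ with $G(x-)\le r\le G(x)$, and a median is a quantile of order $1/2$. Our bounds hold for every choice of the quantile and of the median.

For $\theta>0$ let
$$
 T_\theta(u)=\frac{\theta u}{1-u+\theta u},\qquad 0\le u\le1 .
$$
This increasing homeomorphism of $[0,1]$ multiplies the odds $u/(1-u)$ by $\theta$. Its inverse is $T_{1/\theta}$, and $1-T_\theta(u)=T_{1/\theta}(1-u)$. Condition \eqref{odds} says that $F_i(Kt)\ge T_2(F_i(t))$, so it implies
\begin{equation}\label{iter}
 F_i(K^\ell t)\ge T_{2^\ell}(F_i(t)),\qquad t>0,\quad \ell=0,1,2,\ldots
\end{equation}

Constant random variables satisfy \eqref{odds}. So does, with equality, the cdf $G_c$ defined for $c>0$ by
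$$
 \frac{G_c(t)}{1-G_c(t)}=c\,2^{\lfloor\log_Kt\rfloor},\qquad t>0 .
$$
This distribution is concentrated on the integer powers of $K$, and it will provide the extremal examples.

By \cite{LT2}, the absolute value of a log-concave variable satisfies \eqref{odds} with $K=3$. We need a version of this fact with a continuous parameter. It follows from the one-dimensional case of an inequality of Lov\'asz and Simonovits \cite{LoS}, whose short proof we include.

\begin{lem}\label{lc}
Let $\eta$ be a log-concave random variable and let $G$ be the cdf of $|\eta|$. Then $G((2\theta-1)t)\ge T_\theta(G(t))$ for all $\theta>1$ and $t>0$.
\end{lem}

\begin{proof}
Put $\lambda=2\theta-1$, $u=G(t)$ and $w=\PP\{\eta>t\}\le1-u$. We may assume that $0<u<1$. Since $(t,\infty)=(1-\frac1\theta)[-t,\infty)+\frac1\theta(\lambda t,\infty)$, log-concavity gives
$$
 \PP\{\eta>\lambda t\}\le w\Big(\frac{w}{u+w}\Big)^{\theta-1}\le w(1-u)^{\theta-1}.
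$$
Adding the same estimate for $-\eta$ and using Bernoulli's inequality, we get
$$
 1-G(\lambda t)\le(1-u)^\theta=\Big(1+\frac u{1-u}\Big)^{-\theta}\le\Big(1+\frac{\theta u}{1-u}\Big)^{-1}=1-T_\theta(u),
$$
as required.
\end{proof}

We turn to condition \eqref{dep}. Let $(\rho_{ij})$ be a symmetric matrix with non-negative entries and unit diagonal such that, for all $t$ and $i\ne j$,
$$
 \Cov\big(\chi_{\{X_i\le t\}},\chi_{\{X_j\le t\}}\big)\le\rho_{ij}\sqrt{\Var(\chi_{\{X_i\le t\}})\Var(\chi_{\{X_j\le t\}})}.
$$
Expanding the variance and using $2xy\le x^2+y^2$, we obtain \eqref{dep} with
\begin{equation}\label{rows}
 D=\max_{i\le n}\sum_{j=1}^n\rho_{ij}.
\end{equation}
Thus $D=1$ works whenever $\PP\{X_i\le t,X_j\le t\}\le F_i(t)F_j(t)$ for all $t$ and $i\ne j$. This covers pairwise independent and negatively associated variables. If each $X_i$ is pairwise independent of all but $d$ of the other variables, then $D=d+1$ works. If $X_i=|g_i|$ for a centered Gaussian vector $(g_i)$ with positive variances, one can take for $\rho_{ij}$ the squared correlation of $g_i$ and $g_j$, because the Hermite expansion of an even function has no linear term.

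\begin{rem}\label{recip}
Taking left limits, we see that \eqref{odds} also holds for the functions $F_i(t-)$, and that \eqref{dep} also holds for the indicators $\chi_{\{X_i\ge t\}}=1-\chi_{\{X_i<t\}}$. Hence, for positive variables, the substitution $X_i\mapsto1/X_i$ preserves both conditions. It replaces $k$, $M_k$, $q$ by $n-k+1$, $1/M_k$, $1/q$. So it turns examples for the upper tail into examples for the lower tail.
\end{rem}

\section{Main results}

We now state and prove the three theorems, keeping the notation $F$, $M_k$, $q$ of the introduction.

\begin{theo}\label{thA}
Let $K>1$, $D\ge1$ and $1\le k\le n$. Let $X_1,\ldots,X_n$ be non-negative random variables satisfying \eqref{odds} and \eqref{dep}. Then for every integer $\ell\ge1$
\begin{equation}\label{tailA}
 \PP\{M_k>K^\ell q\}<\frac D{D+2^{\ell-1}},\qquad \PP\{M_k<K^{-\ell}q\}<\frac D{D+2^{\ell-1}}.
\end{equation}
Consequently, $\PP\{M_k>tq\}$ and $\PP\{M_k<q/t\}$ are at most $4D\,t^{-\ln2/\ln K}$ for all $t\ge1$, and
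\begin{equation}\label{medA}
 K^{-L}q\le\Med(M_k)\le K^Lq,\qquad L=1+\lceil\log_2D\rceil .
\end{equation}
If $D$ is an integer, none of the four bounds in \eqref{tailA} and \eqref{medA} can be replaced by a better one with a constant independent of $n$ and $k$. For $D=1$, the factors in \eqref{medA} are optimal already for independent variables.
\end{theo}

In the independent case the answer is expressed through the function
$$
 \Psi_N(\theta)=\max_{m\in\{1,\ldots,N\}}\Big(1+\frac\theta{2m-1}\Big)^{-m}.
$$

\begin{theo}\label{thB}
Let $K>1$ and $1\le k\le n$. Let $X_1,\ldots,X_n$ be independent non-negative random variables satisfying \eqref{odds}. Let $t\ge1$ and $\ell=\lfloor\log_Kt\rfloor$. Then
$$
 \PP\{M_k>tq\}\le\Psi_{n-k+1}(2^\ell),\qquad \PP\{M_k<q/t\}\le\Psi_k(2^\ell).
$$
For all $n,k,K,t$, each bound is attained for suitable variables and a suitable choice of $q$. Both bounds are less than $e^{-1/2}$ if $\ell=0$, less than $e^{-1}$ if $\ell=1$, and equal to $1/(1+2^\ell)$ if $\ell\ge2$.
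\end{theo}

For the third theorem, let $U=(U_1,\ldots,U_n)$ have coordinates uniformly distributed on $(0,1)$, with any dependence between them. We say that $(X_i)$ has copula $U$ if $X_i=\inf\{t:F_i(t)\ge U_i\}$ almost surely. By Sklar's theorem, every random vector has the same law as a vector of this form. Fix $K>1$ and put
$$
 \tau_U^+(\ell)=\sup\PP\{M_k>K^\ell q\},\qquad \tau_U^-(\ell)=\sup\PP\{M_k<K^{-\ell}q\}.
$$
The suprema are over all non-negative vectors with copula $U$ satisfying \eqref{odds}, all $k\le n$, and all choices of $q$. For $s>0$ let
$$
 \omega_U(s)=\sup\Big\{\PP\{U_i>u_i\mbox{ for all }i\}\ :\ u\in[0,1)^n,\ \sum_{i=1}^n\frac{u_i}{1-u_i}\ge s\Big\}.
$$
We write $1-U$ for the vector $(1-U_i)_{i\le n}$.

\begin{theo}\label{thC}
For every $U$ as above, every $K>1$ and every integer $\ell\ge1$,
$$
 \omega_U(2^\ell)\le\tau_U^+(\ell)\le3\,\omega_U(2^{\ell-2}),\qquad
 \omega_{1-U}(2^\ell)\le\tau_U^-(\ell)\le3\,\omega_{1-U}(2^{\ell-2}).
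$$
Thus $\tau_U^+(\ell)+\tau_U^-(\ell)\to0$ as $\ell\to\infty$, uniformly over a family of copulas of arbitrary dimensions, if and only if $\omega_U(s)+\omega_{1-U}(s)\to0$ as $s\to\infty$, uniformly over this family.
\end{theo}

The proofs rest on four lemmas. The first one reduces both tails to a single question about Bernoulli variables. We call $0/1$ random variables $\xi_1,\ldots,\xi_n$ \emph{$(j,\theta)$-admissible}, where $j\in\{1,\ldots,n\}$, if the numbers $p_i=T_{1/\theta}(\E\xi_i)$ satisfy $\sum_ip_i\ge j-1/2$.

\begin{lem}\label{red}
Let $\lambda,\theta\ge1$, and let $X_1,\ldots,X_n$ be non-negative random variables with $F_i(\lambda t)\ge T_\theta(F_i(t))$ for all $t>0$ and $i\le n$. Then the variables $\xi_i^+=\chi_{\{X_i\le\lambda q\}}$ are $(k,\theta)$-admissible, the variables $\xi_i^-=\chi_{\{X_i\ge q/\lambda\}}$ are $(n-k+1,\theta)$-admissible, and
$$
 \{M_k>\lambda q\}=\Big\{\sum_i\xi_i^+\le k-1\Big\},\qquad
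 \{M_k<q/\lambda\}=\Big\{\sum_i\xi_i^-\le n-k\Big\}.
$$
\end{lem}

\begin{proof}
We have $q\ge0$, and the hypothesis extends to $t=0$ by right continuity. Hence $T_{1/\theta}(\E\xi_i^+)\ge F_i(q)$, while $\sum_iF_i(q)\ge k-1/2$.

Taking left limits in the hypothesis gives $F_i(q-)\ge T_\theta(1-\E\xi_i^-)$; if $q=0$, both sides vanish. Hence $T_{1/\theta}(\E\xi_i^-)\ge1-F_i(q-)$, while $\sum_i(1-F_i(q-))\ge n-k+1/2$. The identities between the events follow from the definition of $M_k$.
\end{proof}

The next lemma is the main step towards Theorem~\ref{thA}. We use the second moment method with weights, which goes back at least to Gallot's bound for a union of events \cite{G}. Here the weights are read off from the conditional law of the $\xi_i$ on the event being estimated.

\begin{lem}\label{second}
Let $\theta\ge2$, and let $\xi_1,\ldots,\xi_n$ be $(j,\theta)$-admissible. Suppose that $\Var(\sum_ia_i\xi_i)\le D\sum_ia_i^2\Var(\xi_i)$ for all $a_i\ge0$, where $D\geq 1$. Then
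$$
 \PP\Big\{\sum_i\xi_i\le j-1\Big\}<\frac D{D+\theta/2}.
$$
\end{lem}

\begin{proof}
We first show that if $0\le c<p<1$ and $r=T_\theta(p)$, then
\begin{equation}\label{point}
 \frac{(r-c)^2}{r(1-r)}>\theta(p-c).
\end{equation}
Indeed, $p/r=p+(1-p)/\theta\le(1+p)/2$, so
$$
 1-\frac cr\ge\frac12\Big(1-\frac cp\Big)+\frac12(1-c)\ge\sqrt{\Big(1-\frac cp\Big)(1-c)} .
$$
Therefore
$$
 \frac{(r-c)^2}{r(1-r)}=\frac{\theta p}{1-p}\Big(1-\frac cr\Big)^2\ge\theta(p-c)\,\frac{1-c}{1-p}>\theta(p-c).
$$

Let $\mathcal E=\{\sum_i\xi_i\le j-1\}$. We may assume that $\gamma=\PP(\mathcal E)>0$. Put
$$
 r_i=\E\xi_i,\quad p_i=T_{1/\theta}(r_i),\quad c_i=\E(\xi_i\mid\mathcal E),\quad I=\{i:c_i<p_i\}.
$$
Since $\sum_ic_i\le j-1$, admissibility gives $\sum_{i\in I}(p_i-c_i)\ge1/2$. If $r_i\in\{0,1\}$, then $c_i=p_i=r_i$. Thus $0\le c_i<p_i<r_i<1$ for $i\in I$, and \eqref{point} yields
$$
 W:=\sum_{i\in I}\frac{(r_i-c_i)^2}{r_i(1-r_i)}>\frac\theta2 .
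$$
Consider the centered random variable
$$
 Z=\sum_{i\in I}\frac{r_i-c_i}{r_i(1-r_i)}\,(r_i-\xi_i).
$$
The weights are positive, so $\Var(Z)\le DW$. Also $\E(Z\mid\mathcal E)=W$, so $\Cov(Z,\chi_{\mathcal E})=\gamma W$. By the Cauchy--Schwarz inequality, $\gamma^2W^2\le DW\gamma(1-\gamma)$. This means that $\gamma\le D/(D+W)$, and the lemma follows.
\end{proof}

For independent variables we need a comparison of binomial probabilities. Given integers $a,b\ge1$, set
$$
 H_{a,b}(\theta)=\PP\Big\{\Bin\Big(a+b-1,\ T_\theta\Big(\frac{a-1/2}{a+b-1}\Big)\Big)\le a-1\Big\}.
$$
The case $\theta=1$ below is a monotonicity statement of the type studied in \cite{AS,JS}, and we claim no novelty for it.

\begin{lem}\label{mono}
For all integers $a,b\ge1$ and all $\theta\ge1$ one has $H_{a+1,b}(\theta)\le H_{a,b}(\theta)$.
\end{lem}

\begin{proof}
Put $\Delta=H_{a,b}-H_{a+1,b}$, $\alpha=a-1/2$, $\beta=b-1/2$, $d=b-1$ and $m=a+d=\alpha+\beta$.

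We begin with $\theta=1$. For $\beta/(m+1)\le x\le\beta/m$ let
$$
 \varphi(x)=\PP\{\Bin(m,x)\le d\}-(\beta-mx)\binom mdx^d(1-x)^a .
$$
This is the probability that the sum of $\Bin(m,x)$ and an independent Bernoulli variable with mean $\beta-mx$ is at most $d$. Counting failures in place of successes, we get
$$
 \varphi\Big(\frac\beta m\Big)=1-H_{a,b}(1),\qquad \varphi\Big(\frac\beta{m+1}\Big)=1-H_{a+1,b}(1).
$$
The derivative of $\PP\{\Bin(m,x)\le d\}$ equals $-a\binom mdx^d(1-x)^{a-1}$, whence
$$
 \varphi'(x)=-\binom mdx^{d-1}(1-x)^{a-1}(mx-d)\big((m+1)x-\beta\big).
$$
After the substitution $y=mx-d$, we see that $\Delta(1)$ is a positive multiple of
$$
 \int_{-c}^{1/2}y\,(c+y)(d+y)^{d-1}(a-y)^{a-1}\,dy,\qquad c=\frac\beta{m+1}-\frac12<\frac12 .
$$
If $c\le0$, the integrand is non-negative. Suppose that $c>0$. Then $\beta>1$, so $d\ge1$. For $0<y<c$ we have $(d+y)^{d-1}\ge(d-y)^{d-1}$ and
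$$
 (c+y)(a-y)^{a-1}\ge(c-y)(a+y)^{a-1}.
$$
To check the latter, note that the logarithm of the ratio of the two sides vanishes at $y=0$ and has derivative
$$
 \frac{2c}{c^2-y^2}-\frac{2a(a-1)}{a^2-y^2}\ge\frac2c-2>0 .
$$
Pairing $y$ with $-y$ shows that the integral over $[-c,c]$ is non-negative. The integrand is non-negative on $[c,1/2]$, so $\Delta(1)\ge0$.

Now let $\theta\ge1$. We use the beta integral for the binomial cdf in the form
$$
 \PP\{\Bin(a+b-1,r)\le a-1\}=\frac1{B(a,b)}\int_{r/(1-r)}^\infty\frac{w^{a-1}\,dw}{(1+w)^{a+b}} .
$$
For $H_{a,b}(\theta)$ the lower limit is $\theta\alpha/\beta$. Hence $-H_{a,b}'(\theta)$ is a positive multiple of $\theta^{a-1}(\beta+\alpha\theta)^{-a-b}$, and
$$
 \frac{H_{a+1,b}'(\theta)}{H_{a,b}'(\theta)}=\frac{Cz}{(1+z)^{a+b+1}},\qquad z=\frac\theta{\beta+\alpha\theta},
$$
where $C>0$ does not depend on $\theta$. The right-hand side decreases in $z$ for $z\ge1/(a+b)$. Moreover, $z$ increases with $\theta$ and equals $1/(a+b-1)$ at $\theta=1$. So the ratio decreases on $[1,\infty)$. Since $H'_{a,b}<0$, the derivative $\Delta'$ changes sign at most once there, and only from plus to minus. As $\Delta(1)\ge0$ and $\Delta(\theta)\to0$ at infinity, we conclude that $\Delta\ge0$ on $[1,\infty)$.
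\end{proof}

The last lemma uses the Chebyshev--Hoeffding method of varying two probabilities at a time \cite{H}. In our setting the function to be maximized is linear-fractional in their product, which is enough for the method to apply.

\begin{lem}\label{indep}
Let $\theta\ge1$, and let $\xi_1,\ldots,\xi_n$ be independent and $(j,\theta)$-admissible. Then
$$
 \PP\Big\{\sum_i\xi_i\le j-1\Big\}\le\Psi_{n-j+1}(\theta).
$$
Moreover, for every $N\geq 1$ one has $\Psi_N(\theta)<e^{-\theta/2}$ if $1\le\theta\le2$, and $\Psi_N(\theta)=1/(1+\theta)$ if $\theta\ge4$.
\end{lem}

\begin{proof}
Regard the probability as a function $\Phi$ of the numbers $p_i=T_{1/\theta}(\E\xi_i)$. It is continuous and non-increasing in each $p_i$. So it suffices to bound it on the compact set $\{p\in[0,1]^n:\sum_ip_i=j-1/2\}$. Among the maximizers of $\Phi$ on this set, choose one with the largest value of $\sum_ip_i^2$.

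Suppose that two of its coordinates satisfy, say, $0<p_1<p_2<1$. Keep $s=p_1+p_2$ and the other coordinates fixed. Then $y=p_1p_2$ can vary in an open interval around its current value. The probabilities that $\xi_1+\xi_2$ equals $0$, $1$, $2$ are the numbers
$$
 1-s+y,\qquad\theta(s-2y),\qquad\theta^2y,
$$
divided by their sum. Hence $\Phi$ is a ratio of two affine functions of $y$ with positive denominator. It has an interior maximum, so it is constant. Decreasing $y$ then gives a maximizer with a larger value of $p_1^2+p_2^2=s^2-2y$, a contradiction.

Thus the maximizer has $v$ coordinates equal to $1$, has $m$ coordinates equal to a common value in $(0,1)$, and its other coordinates vanish. Here $m\ge1$, since the sum is not an integer. Put $a=j-v$ and $b=m-a+1$. The common value is $(a-1/2)/m$, so $1\le a\le m$. Also $1\le b=m+v-j+1\le n-j+1$. By Lemma~\ref{mono},
$$
 \max\Phi=H_{a,b}(\theta)\le H_{1,b}(\theta)=\Big(1+\frac\theta{2b-1}\Big)^{-b}\le\Psi_{n-j+1}(\theta).
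$$

For the last assertion, take any $m\ge1$ and put $x=\theta/(2m-1)$. If $\theta\le2$, then
$$
 m\ln(1+x)>\frac{2mx}{2+x}=\frac{2m\theta}{4m-2+\theta}\ge\frac\theta2 .
$$
If $\theta\ge4$, then $mx\ge2$, so
$$
 (1+x)^m\ge1+mx+\binom m2x^2\ge1+(2m-1)x=1+\theta,
$$
with equality for $m=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thA}]
By \eqref{iter}, Lemma~\ref{red} applies with $\lambda=K^\ell$ and $\theta=2^\ell$. By \eqref{dep} and Remark~\ref{recip}, both families $(\xi_i^+)$ and $(\xi_i^-)$ satisfy the variance hypothesis of Lemma~\ref{second}. This proves \eqref{tailA}.

For $t\ge K$ take $\ell=\lfloor\log_Kt\rfloor$ and note that $2^{\ell-1}\ge t^{\ln2/\ln K}/4$. For $1\le t<K$ the bound $4Dt^{-\ln2/\ln K}$ exceeds $1$. For $\ell=L$ both probabilities in \eqref{tailA} are strictly less than $1/2$, which gives \eqref{medA}.

\smallskip

It remains to prove optimality. By Remark~\ref{recip} it is enough to treat the upper tail and the upper bound for the median. Let $D,\ell\ge1$ be integers. Put $k=1$, $m=D+2^{\ell-1}$, and for $n>2m$ let
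$$
 c=\frac1{2(n-m)},\qquad r=G_c(K^\ell)=\frac{m-D}{n-D}.
$$
We use a standard exchangeable construction. Let $S$ be a uniformly distributed $m$-element subset of $\{1,\ldots,n\}$ with probability $nr/m<1$, and let $S$ be empty otherwise. Then $\PP\{i\in S\}=r$ and $\PP\{i,j\in S\}=r(m-1)/(n-1)$ for $i\ne j$. So the indicators $\chi_{\{i\in S\}}$ have pairwise correlation $\rho=(D-1)/(n-1)$.

Given $S$, draw the $X_i$ independently from $G_c$, conditioned on $(0,K^\ell]$ if $i\in S$ and on $(K^\ell,\infty)$ if $i\notin S$. Each $X_i$ has cdf $G_c$. For fixed $t$, the variable $Y_i=\PP\{X_i\le t\mid S\}$ is an affine function of $\chi_{\{i\in S\}}$, and this function does not depend on $i$. Hence for $i\ne j$
$$
 \Cov\big(\chi_{\{X_i\le t\}},\chi_{\{X_j\le t\}}\big)=\Cov(Y_i,Y_j)=\rho\Var(Y_i)\le\rho\Var\big(\chi_{\{X_i\le t\}}\big).
$$
By \eqref{rows}, condition \eqref{dep} holds with the constant $1+(n-1)\rho=D$.

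Since $c/2<1/(2n-1)<c$, the only quantile of $G_c$ of order $1/(2n)$ is $q=1$. As $n\to\infty$,
$$
 \PP\{M_1>K^\ell\}=\PP\{M_1\ge K^{\ell+1}\}=1-\frac{nr}m\longrightarrow\frac D{D+2^{\ell-1}} .
$$
So \eqref{tailA} is optimal. If $D\ge2$, take $\ell=L-1$. Then $2^{\ell-1}<D$, the limit exceeds $1/2$, and $\Med(M_1)\ge K^L$ for large $n$.

If $D=1$, take two independent variables with cdf $G_{2/5}$, and $k=1$. Since $G_{2/5}(1-)=1/6<1/4<2/7=G_{2/5}(1)$, we have $q=1$. Finally, $\PP\{M_1\ge K\}=25/49>1/2$, so $\Med(M_1)\ge K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thB}]
Since $K^\ell\le t$, the two bounds follow from Lemma~\ref{red}, with $\lambda=K^\ell$ and $\theta=2^\ell$, and from Lemma~\ref{indep}. The latter also gives the last assertion of the theorem.

To attain the first bound, let $m\le n-k+1$ realize the maximum defining $\Psi_{n-k+1}(2^\ell)$. Take $m$ independent variables with cdf $G_{1/(2m-1)}$, take $k-1$ variables equal to $1$, and let the remaining ones be equal to $2t$. Then $nF(1)=k-1/2$, so we may choose $q=1$. The event $\{M_k>t\}$ occurs exactly when the first $m$ variables all exceed $t$. Its probability is $(1+2^\ell/(2m-1))^{-m}$. The second bound is attained by Remark~\ref{recip}.
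\end{proof}

\begin{proof}[Proof of Theorem~\ref{thC}]
We begin with the upper bounds. Put $\theta=2^\ell$ and apply Lemma~\ref{red} with $\lambda=K^\ell$. Let $(\xi_i,j,V)$ stand for either $(\xi_i^+,k,U)$ or $(\xi_i^-,n-k+1,1-U)$. Put $r_i=\E\xi_i$ and $p_i=T_{1/\theta}(r_i)$. In both cases $\xi_i$ is a non-increasing function of $V_i$, so $\xi_i=\chi_{\{V_i\le r_i\}}$ almost surely. We must show that
\begin{equation}\label{goalC}
 \PP\Big\{\sum_i\xi_i\le j-1\Big\}\le3\,\omega_V(\theta/4).
\end{equation}
As in \cite{LT2}, we treat small and large probabilities separately. Let $I=\{i:p_i\le1/2\}$ and
$$
 A=\sum_{i\in I}p_i,\quad Y=\sum_{i\in I}\xi_i,\quad B=\sum_{i\notin I}(1-p_i),\quad Z=\sum_{i\notin I}(1-\xi_i).
$$
By admissibility, on the event in \eqref{goalC} we have $Y-Z\le A-B-1/2$. Hence $Z>B$ or $Y\le A-1/2$.

For $i\notin I$,
$$
 1-r_i=\frac{1-p_i}{1+(\theta-1)p_i}\le\frac{2(1-p_i)}{1+\theta}.
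$$
By Markov's inequality, $\PP\{Z>B\}\le2/(1+\theta)$; if $B=0$, then $Z=0$ almost surely. Taking a single non-zero $u_i$ in the definition of $\omega_V$ shows that $\omega_V(s)\ge1/(1+s)$. Since $\theta\ge2$, we obtain
$$
 \PP\{Z>B\}\le\frac2{1+\theta}\le\frac1{1+\theta/4}\le\omega_V(\theta/4).
$$

The event $\{Y\le A-1/2\}$ is empty unless $A\ge1/2$, which we now assume. We form disjoint blocks in $I$ as follows. Each index with $p_i\ge1/4$ is a block by itself. The other indices are collected one at a time, and a block is closed as soon as its sum of the $p_i$ reaches $1/4$. This produces $g$ blocks with sums in $[1/4,1/2]$, and a remainder with sum less than $1/4$. Thus $A<g/2+1/4$, and in particular $g\ge1$.

Call a block $J$ vacant if $\xi_i=0$ for all $i\in J$. We have $r_i<1$ for $i\in J$, and
$$
 \sum_{i\in J}\frac{r_i}{1-r_i}=\theta\sum_{i\in J}\frac{p_i}{1-p_i}\ge\frac\theta4 .
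$$
Taking $u_i=r_i$ on $J$ and $u_i=0$ elsewhere, we see that $J$ is vacant with probability at most $\omega_V(\theta/4)$. If $Y\le A-1/2$, then $Y<g/2$, so at least $g/2$ blocks are vacant. By Markov's inequality this has probability at most $2\,\omega_V(\theta/4)$. This proves \eqref{goalC}.

\smallskip

For the lower bounds, take $u\in[0,1)^n$ such that the numbers $c_i=2^{-\ell}u_i/(1-u_i)$ have sum $C\ge1$. Let $F_i=G_{c_i}$ if $u_i>0$, and let $F_i$ be the cdf of the constant $K^{\ell+1}$ otherwise. Then $F_i(K^\ell)=u_i$ and
$$
 \sum_iF_i(1)=\sum_i\frac{c_i}{1+c_i}\ge\frac C{1+C}\ge\frac12 .
$$
So for $k=1$ we may choose $q\le1$. For the vector with these marginals and copula $U$,
$$
 \PP\{M_1>K^\ell q\}\ge\PP\{M_1>K^\ell\}=\PP\{U_i>u_i\mbox{ for all }i\}.
$$
Hence $\tau_U^+(\ell)\ge\omega_U(2^\ell)$. Now carry out the same construction with $1-U$ and take reciprocals. The resulting coordinates are non-decreasing functions of the $U_i$, so the new vector has copula $U$. Remark~\ref{recip} gives $\tau_U^-(\ell)\ge\omega_{1-U}(2^\ell)$.
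\end{proof}

Lemma~\ref{indep} holds for all real $\theta\ge1$, and this gives the bound for log-concave variables announced in the introduction.

\begin{cor}
Let $X_i=|\eta_i|$, where $\eta_1,\ldots,\eta_n$ are independent log-concave random variables. Then for every $1\le k\le n$
$$
 \frac q{4\ln2-1}\le\Med(M_k)\le(4\ln2-1)\,q .
$$
The constant in the upper bound is the smallest one valid for all $n$ and $k$.
\end{cor}

\begin{proof}
Take $\theta=2\ln2\in(1,2)$ and $\lambda=2\theta-1$. By Lemmas~\ref{lc}, \ref{red} and~\ref{indep}, both $\PP\{M_k>\lambda q\}$ and $\PP\{M_k<q/\lambda\}$ are less than $e^{-\theta/2}=1/2$.

If the $\eta_i$ are uniform on $[-1,4n-1]$ and $k=1$, then $q=1$. For fixed $t\ge1$ and large $n$ we have $\PP\{M_1>t\}=(1-\frac{t+1}{4n})^n$, which tends to $e^{-(t+1)/4}$. Hence $\Med(M_1)\to4\ln2-1$ as $n\to\infty$.
\end{proof}

\begin{rem}
Theorem~\ref{thC} covers families for which $D$ is unbounded. Let the $U_i$ be all equal with probability $n^{-1/2}$, and independent otherwise. For identical non-degenerate marginals, \eqref{dep} forces $D\ge1+(n-1)/\sqrt n\ge\sqrt n$. On the other hand, for every $n$,
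$$
 \omega_U(s)=\omega_{1-U}(s)\le\frac1{1+s}+\frac{n^{-1/2}}{1+s/n}\le\frac1{1+s}+\frac1{2\sqrt s}.
$$
\end{rem}

\begin{thebibliography}{99}

\bibitem{AS} T. W. Anderson, S. M. Samuels, \emph{Some inequalities among binomial and Poisson probabilities}, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol.~1 (1967), 1--12.

\bibitem{DN} H. A. David, H. N. Nagaraja, \emph{Order Statistics}, 3rd ed., Wiley, 2003.

\bibitem{G} S. Gallot, \emph{A bound for the maximum of a number of random variables}, J. Appl. Probab. 3 (1966), 556--558.

\bibitem{GLSW1} Y. Gordon, A. E. Litvak, C. Sch\"utt, E. Werner, \emph{On the minimum of several random variables}, Proc. Amer. Math. Soc. 134 (2006), 3665--3675.

\bibitem{GLSW2} Y. Gordon, A. E. Litvak, C. Sch\"utt, E. Werner, \emph{Uniform estimates for order statistics and Orlicz functions}, Positivity 16 (2012), 1--28.

\bibitem{H} W. Hoeffding, \emph{On the distribution of the number of successes in independent trials}, Ann. Math. Statist. 27 (1956), 713--721.

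\bibitem{JS} K. Jogdeo, S. M. Samuels, \emph{Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation}, Ann. Math. Statist. 39 (1968), 1191--1195.

\bibitem{LS} R. Lata{\l}a, M. Strzelecka, \emph{Two-sided estimates for order statistics of log-concave random vectors}, arXiv:1901.01587.

\bibitem{LT1} A. E. Litvak, K. Tikhomirov, \emph{Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis}, Ann. Appl. Probab. 28 (2018), 2083--2104.

\bibitem{LT2} A. E. Litvak, K. Tikhomirov, \emph{Estimates for order statistics in terms of quantiles}, arXiv:1901.07398.

\bibitem{LoS} L. Lov\'asz, M. Simonovits, \emph{Random walks in a convex body and an improved volume algorithm}, Random Structures Algorithms 4 (1993), 359--412.

\bibitem{RN} A. K. Ramachandra, K. Natarajan, \emph{Tight probability bounds with pairwise independence}, arXiv:2006.00516.

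\bibitem{S} P. K. Sen, \emph{A note on order statistics for heterogeneous distributions}, Ann. Math. Statist. 41 (1970), 2137--2139.

\bibitem{X} D. Xia, \emph{Non-asymptotic bounds for percentiles of independent non-identical random variables}, arXiv:1808.07997.

\end{thebibliography}

\end{document}
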